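# The Price of Linearity in Domain Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain generalization by functional regression predicts in a new domain by applying a linear operator to the empirical kernel mean embedding of $n$ unlabeled inputs. We determine what this linearity costs, and how much is recovered by polynomial operators of degree $r$. Suppose that the input densities are bounded above and below and depend on $d$ parameters with smoothness $\mu$, and that the regression functions depend on these parameters with smoothness $s$. In every such environment, and for almost every labeling rule from a standard random model, the excess risk at fixed degree $r$ is at least of order $n^{-\alpha_r}$, where
$$\alpha_r=\frac{s}{\mu}\Big(1-\Big(\frac{d}{d+2\mu}\Big)^{r}\Big).$$
This holds for every kernel and any number of source domains. Random translations attain the bound whenever $\alpha_r<1$. For them, the degree needed to match unrestricted predictors is of order $\log\log n$ if $s<\mu<1$, but it is $n^{(\mu-1)/(2\mu-1)+o(1)}$ if $s\le1<\mu$.

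## 1 Introduction

In domain generalization (Blanchard et al., 2011, 2021), a learner receives labeled samples from $N$ source distributions drawn from an environment $E$. It must then build a predictor for a fresh distribution from $E$, of which it sees only $n$ unlabeled inputs. Holzleitner, Pereverzyev and Zellinger (2023), cited below as HPZ, do this with a linear operator that sends the kernel mean embedding of the inputs to a regression function. They leave non-linear operators for future work.

At first sight, non-linear operators seem unnecessary. The embedding is infinite dimensional, and in many environments linear operators approximate every dependence of the regression function on the domain. These approximations, however, amplify the sampling error of the embedding. We therefore ask: *how much accuracy is lost by insisting on a linear operator, and which polynomial degree removes the loss?*

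Existing theory does not answer this. Holzleitner and Pereverzyev (2023) analyze polynomial functional regression with exactly observed inputs, relative to the best polynomial of a given order. Szabó et al. (2016) and Bachoc et al. (2023) bound the effect of sampled inputs on kernel distribution regression. Yan and Yao (2026) find minimax rates for functional linear regression from discrete observations, with the risk evaluated at an exactly observed new input.

Our central quantity is a low-degree mean squared error in the sense of Schramm and Wein (2022), who use it to study computational barriers in high dimensions. For $r=1$ it goes back to semilinear credibility (De Vylder, 1976). For $r=1$ and translations, its rate follows from a standard deconvolution calculation (cf. Fan, 1991). To our knowledge, the sharp rates for $r\ge2$ and the degree thresholds are new. Our contributions are:

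- We prove lower bounds for all operators of degree $r$. They hold in each environment of a given smoothness, not only in a worst one.
- We construct matching predictors for random translations, for fixed and for growing degree.
- We show that, with many source domains and an accurate first step, the HPZ algorithm and its extension to degree $r$ have exactly these rates, even in the idealized risk.

## 2 Background on Domain Generalization

### 2.1 Domain Generalization

Let $\mathcal X$ be a compact Euclidean set or a torus, of Lebesgue measure one. A domain is a distribution $P\sim E$ of input–output pairs, with input marginal $P_{\mathcal X}$ and regression function $f_P$. Outputs are square integrable. The *idealized risk* of a model $g$ is
$$\mathcal E^\infty(g)=\iint\big(g(P_{\mathcal X})(x)-y\big)^2\,dP(x,y)\,dE(P).$$

In our environments, $P_{\mathcal X}$ has a density $p_\theta$, where $\theta$ is uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\theta\mapsto p_\theta$ is injective. The idealized risk is minimized by the *labeling rule* $f_\theta:=\mathbb E[f_P\mid\theta]$. A predictor used in practice is a statistic $T(\mathbf x)\in L^2(\mathcal X)$ of the target sample $\mathbf x=(x_1,\dots,x_n)\sim P_{\mathcal X}^n$. The excess risks of $g$ and $T$ over $\inf\mathcal E^\infty$ are
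$$\mathcal R^\infty(g)=\mathbb E\|g(P_{\mathcal X})-f_\theta\|^2_{L^2(P_{\mathcal X})},\qquad \mathcal R^n(T)=\mathbb E\|T(\mathbf x)-f_\theta\|^2_{L^2(P_{\mathcal X})}.$$

### 2.2 Functional Regression

For a kernel $k$ with RKHS $\mathcal H_k$, put $m_{P_{\mathcal X}}=\int k(\cdot,x)\,dP_{\mathcal X}(x)$ and $m_{\mathbf x}=\frac1n\sum_jk(\cdot,x_j)$. The Ansatz of HPZ is $f_P=Gm_{P_{\mathcal X}}+\varepsilon$, with an integral operator $G$ and centered noise $\varepsilon$. They estimate $f_P$ in each source domain and fit $G$ to these estimates by ridge regression.

## 3 Problem

The cost of linearity cannot be seen by minimizing $\mathcal R^\infty$ over linear operators. If $p_\theta=p_0(\cdot-\theta)$ and no Fourier coefficient of $p_0$ vanishes, then every trigonometric polynomial in $\theta$ is a linear functional of $p_\theta$. The infimum is therefore zero for every labeling rule.

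Nor does the cost appear in the bound of HPZ, which tends to zero as $N\to\infty$ with $n$ fixed. Their assumption (B3) makes $\Delta=G(m_{\mathbf x}-m_{P_{\mathcal X}})$ independent of $m_{\mathbf x}$. Since $\mathbb E[\Delta\mid P]=0$, this forces $\mathbb E\|\Delta\|^2=\mathbb E\langle\Delta,Gm_{\mathbf x}\rangle=0$. We drop this assumption and study the resulting trade-off between approximation and sampling error.

## 4 Summary of Results

### 4.1 Polynomial Operator Ansatz

A statistic has *degree at most $r$* if it is a sum of square integrable terms, each depending on at most $r$ of the points $x_1,\dots,x_n$. Put
$$\mathcal R_{r,n}:=\inf\{\mathcal R^n(T): T\text{ has degree at most }r\}.$$
The predictor $Gm_{\mathbf x}$ has degree at most one, for every kernel, slope and intercept. A polynomial operator of order $r$ applied to $m_{\mathbf x}$ has degree at most $r$. So does $r$-ary pooling (Murphy et al., 2019) of any width with a linear readout. Thus $\mathcal R_{r,n}$ bounds the risk of all these methods from below, however they are trained. The case $r=n$ imposes no restriction.

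### 4.2 Algorithm

Let $m^{(r)}_{\mathbf x}$ be the average of $k(\cdot,x_{j_1})\otimes\dots\otimes k(\cdot,x_{j_r})$ over all tuples of distinct indices.

1. Apply a fixed regression procedure to each source sample $\mathbf z^{(i)}=(\mathbf x^{(i)},\mathbf y^{(i)})$ of size $n$, obtaining $f_{\mathbf z^{(i)}}$.
2. Writing $T_\beta(\mathbf x)=\int_{\mathcal X^r}\beta(\cdot,x')m^{(r)}_{\mathbf x}(x')\,dx'$, let $\hat\beta$ minimize
$$\frac1N\sum_{i=1}^N\|f_{\mathbf z^{(i)}}-T_\beta(\mathbf x^{(i)})\|_{L^2(\mathcal X)}^2+\lambda\int_{\mathcal X}\|\beta(x,\cdot)\|^2_{\mathcal H_k^{\otimes r}}\,dx .$$

Set $\hat T=T_{\hat\beta}$ and $\hat g(P_{\mathcal X})=\int\hat\beta(\cdot,x')\,m_{P_{\mathcal X}}^{\otimes r}(x')\,dx'$. For $r=1$ this is the algorithm of HPZ.

### 4.3 Finite Sample Error Bounds

Let $\mu$ and $s$ be the smoothness of $\theta\mapsto p_\theta$ and $\theta\mapsto f_\theta$, and put
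$$q=\frac d{d+2\mu},\qquad\alpha_r=\frac s\mu(1-q^r).$$
For fixed $r$ and a typical labeling rule, $\mathcal R_{r,n}\gtrsim n^{-\alpha_r}$. In particular, no linear operator beats $n^{-2s/(d+2\mu)}$, although the domain has only $d$ unknown parameters.

For translations, the bound is attained when $\alpha_r<1$. If moreover $\mu>1$, we obtain the rate for all $s$, uniformly in $1\le r\le n$:
$$\mathcal R_{r,n}=n^{o(1)}\Big(n^{-1}+n^{-s}+\big(r^{2\mu-1}\,n^{1-q^r}\big)^{-s/\mu}\Big).\tag{1}$$

**Remark 1.** Let $s\le1<\mu$. As $r$ grows, the exponent in (1) first approaches $s/\mu$ geometrically. It stays there while $r=n^{o(1)}$. It then rises linearly in $\log r/\log n$ until it reaches the unrestricted value $s$. Smoother families of marginals are thus harder for low-degree operators.

## 5 Finite Sample Error Bounds

We now state the assumptions and results precisely. The proofs are collected in Section 8.

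### 5.1 Notation

Throughout, $n\ge2$ and $1\le r\le n$. Unlabeled norms of functions are Lebesgue $L^2$-norms. For $\omega\in\mathbb Z^d$, we write $|\omega|$ for the maximum norm and $e_\omega(\theta)=e^{2\pi i\omega\cdot\theta}$. A trigonometric polynomial has *bandwidth* $K$ if it uses only frequencies $|\omega|\le K$. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on $d,\mu,s$ and on $c,L$ below.

Let $\mathcal V_r$ be the space of real U-statistics of $\mathbf x$ of order $r$ with square integrable kernels, closed in the norm $(\mathbb EU^2)^{1/2}$. Averaging over permutations maps a real statistic of degree at most $r$ into $\mathcal V_r$, and does not increase its squared error. Define
$$J:\mathcal V_r\to L^2(\mathbb T^d),\quad JU=\mathbb E[U\mid\theta],\qquad A=JJ^*.$$
Then $0\le A\le I$, and $J^*u$ is the projection of $u(\theta)$ onto $\mathcal V_r$. Hence
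$$\min_{U\in\mathcal V_r}\mathbb E(U-u(\theta))^2=\langle u,(I-A)u\rangle\ge\|(I-A)u\|^2.\tag{2}$$
Let $\nu_{r,n}$ be the dimension of the spectral subspace of $A$ for $(\frac12,1]$. It counts the features of the domain that degree $r$ can estimate.

### 5.2 Assumptions

**Assumptions from related works.**

- **(C1)** *Overlap.* $c^{-1}\le p_\theta\le c$ for all $\theta$. This is equivalent to (B1) of HPZ.
- **(C2)** *Kernel.* $k$ is continuous and universal. This is needed only for the algorithm.

**Our assumptions.** Let $\mu,s>0$.

- **(D1)** *Smooth marginals.* For each integer $K\ge0$ there is an $L^2(\mathcal X)$-valued trigonometric polynomial $\theta\mapsto p^K_\theta$ of bandwidth $K$ with
$$\delta_K:=\sup_\theta\|p_\theta-p_\theta^K\|\le L(K+1)^{-\mu}.$$
- **(D2)** *Smooth labeling rule.* $f_\theta=\sum_\omega\hat f_\omega e_\omega(\theta)$ with $\sum_{|\omega|>K}\|\hat f_\omega\|^2\le L^2K^{-2s}$ for all $K>0$.
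- **(D3)** *Translations.* $\mathcal X=\mathbb T^d$ and $p_\theta=p_0(\cdot-\theta)$, where $\gamma_a=\int e_ap_0$ satisfies
$$L^{-1}\le|\gamma_a|(1+|a|)^{\mu+d/2}\le L\qquad(a\in\mathbb Z^d).$$

By Jackson's theorem, (D1) holds if $\theta\mapsto p_\theta\in L^2(\mathcal X)$ is of Hölder class $C^\mu$. By Parseval's identity, (D3) implies (D1) with another constant.

For the lower bounds, let $(\varphi_j)_{j\ge1}$ be the real trigonometric orthonormal basis, ordered by bandwidth. Fix $f_*$ with $\|f_*\|=1$, and take independent uniform signs $\xi_j$. The *random rule* is
$$f_\theta=u(\theta)f_*,\qquad u=\sum_{j\ge1}\xi_j\,j^{-1/2-s/d}\varphi_j.\tag{3}$$
Every realization satisfies (D2). The signs are drawn once and then held fixed, so predictors may depend on them.

**Remark 2.** Random series such as $u$ are almost surely continuous (Kahane, 1985). For the same reason, (C1) and (D3) are compatible for all $d$ and $\mu$. It suffices to add to $1$ a small multiple of a cosine series with coefficients $\pm(1+|a|)^{-\mu-d/2}$, $a\ne0$, and random signs.

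### 5.3 Preliminaries

The first lemma is the core of the lower bounds.

**Lemma 1.** *Assume (C1) and (D1). Then $\nu_{r,n}\le(CM_{r,n})^d$ for each of the following choices:*

- *(a) $M_{r,n}=(r^{2\mu+1}n)^{(1-q^r)/(2\mu)}$;*
- *(b) $M_{r,n}=n^{1/(2\min\{\mu,1\})}$, if $\mu\ne1$;*
- *(c) $M_{r,n}=r(n/r)^{1/(2\mu)}$, if $\mu>1$;*
- *(d) $M_{r,n}=r\log n$, if $\delta_K\le Le^{-K/L}$ for all $K$.*

**Lemma 2.** *In each case of Lemma 1, the function $u$ in (3) almost surely satisfies $\|(I-A)u\|^2\ge C^{-1}M_{r,n}^{-2s}$ for all large $n$ and all $r\le n$.*

Under (D3), write $\mathbb E_0$ for expectation at $\theta=0$. A complex statistic $W$ is an *$a$-estimator* if
$$\mathbb E_0W=1,\qquad W(x_1+\theta,\dots,x_n+\theta)=e_a(\theta)W(\mathbf x).$$
The simplest one is $Z_a=(n\gamma_a)^{-1}\sum_je_a(x_j)$. Its variance is of order $|a|^{d+2\mu}/n$. The next two lemmas reduce the power of $|a|$.

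**Lemma 3.** *Assume (C1) and (D3). For each $a\in\mathbb Z^d$ there is an $a$-estimator $W_a$ of degree at most $r$ with*
$$\mathbb E_0|W_a|^2\le\exp\big(Cr^2|a|^{2\mu/(1-q^r)}/n\big).$$

**Lemma 4.** *Assume (C1) and (D3) with $\mu>1$, and let $0<\epsilon<1/(2\mu)$. There are an integer $R_\epsilon$ and a constant $C_\epsilon$ with the following property. If $n\ge R_\epsilon$, and $a$ lies on a coordinate axis with $|a|\le n^{1/(2\mu)-\epsilon}$, then some $a$-estimator $V_a$ of degree at most $R_\epsilon$ satisfies*
$$\mathbb E_0|V_a|^2\le1+C_\epsilon|a|^2/n.$$

### 5.4 Convergence Rates Results

**Theorem 5.** *Assume (C1) and (D1), and take the random rule. Almost surely, for all large $n$ and all $r\le n$, we have $\mathcal R_{r,n}\ge C^{-1}M_{r,n}^{-2s}$ in each case of Lemma 1. In particular,*
$$\mathcal R_{r,n}\ge C^{-1}(r^{2\mu+1}n)^{-\alpha_r}.\tag{4}$$
*If $\mu>1$, then also $\mathcal R_{r,n}\ge C^{-1}n^{-1}$.*

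**Theorem 6.** *Assume (C1), (D2) and (D3). Then*
$$\mathcal R_{r,n}\le C\big(1+\min\{|1-\alpha_r|^{-1},\log n\}\big)\,(r^2/n)^{\min\{\alpha_r,1\}}.\tag{5}$$
*If $\mu>1$, $0<\epsilon<1/(2\mu)$ and $r\ge dR_\epsilon$, then also*
$$\mathcal R_{r,n}\le C_\epsilon\big(n^{-\min\{s,1\}}\log n+n^{2s\epsilon}(r^{2\mu-1}n)^{-s/\mu}\big).\tag{6}$$

**Corollary 7.** *Assume (C1) and (D3), and take the random rule. Almost surely, as $n\to\infty$:*

1. *If $r$ is fixed and $\alpha_r<1$, then $\mathcal R_{r,n}\asymp n^{-\alpha_r}$.*
2. *Let $s<\mu<1$ and $r_*=\log\log n/\log(1+2\mu/d)$. The ratio $\mathcal R_{r,n}/\mathcal R_{n,n}$ is $O((\log\log n)^2)$ for $r\ge r_*$. For fixed $\epsilon>0$ and $r\le(1-\epsilon)r_*$, it exceeds every power of $\log n$.*
3. *If $\mu>1$, then (1) holds. For $s\le1$, the ratio $\mathcal R_{r,n}/\mathcal R_{n,n}$ is therefore $n^{o(1)}$ exactly when $r\ge n^{(\mu-1)/(2\mu-1)-o(1)}$.*

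The predictors behind Theorem 6 use knowledge of the environment. The algorithm of Subsection 4.2 does not. Let $\eta_n=\mathbb E\|f_{\mathbf z}-f_P\|^2<\infty$ be the error of its first step.

**Theorem 8.** *Assume (C1) and (C2). Fix $r\le n$, and let $N\to\infty$, $\lambda\to0$ and $N\lambda\to\infty$. Then*
$$\limsup_N\mathbb E\,\mathcal R^\infty(\hat g)\le\limsup_N\mathbb E\,\mathcal R^n(\hat T)\le2c^2\mathcal R_{r,n}+2c\,\eta_n .$$
*For a rule of the form $f_\theta=u(\theta)f_*$ with $\|f_*\|=1$,*
$$\liminf_N\mathbb E\,\mathcal R^\infty(\hat g)\ge c^{-1}\big(\tfrac12\|(I-A)u\|^2-\eta_n\big).$$

In the setting of Corollary 7(1), suppose that $\eta_n=o(n^{-\alpha_r})$. By Lemma 2, all three limits are then of order $n^{-\alpha_r}$. The choice of $\lambda$ in HPZ satisfies the conditions of the theorem.

## 6 Examples

Let $d=1$ and translate a fixed density around the circle. The wrapped exponential density has $|\gamma_a|\asymp(1+|a|)^{-1}$, and the wrapped Laplace density has $|\gamma_a|\asymp(1+|a|)^{-2}$. Both satisfy (C1). Corollary 7 gives the following excess risks.

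| Density | $\mu$ | $s$ | $r=1$ | $r=2$ | $r=3$ | Unrestricted | Threshold degree |
|---|---|---|---|---|---|---|---|
| exponential | $1/2$ | $1/4$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-7/16}$ | $n^{-1/2+o(1)}$ | $\log_2\log n$ |
| Laplace | $3/2$ | $1$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-21/32}$ | $n^{-1+o(1)}$ | $n^{1/4+o(1)}$ |

Suppose the labels are $u(\theta)$ plus independent noise, and the first step averages them. Then $\eta_n=O(1/n)$, so the three fixed-degree columns also give the limiting idealized excess risk of the algorithm.

For the wrapped Gaussian, Lemma 1(d) applies, and $\mathcal R_{r,n}\gtrsim(r\log n)^{-2s}$. Every fixed degree therefore converges only logarithmically, while $\mathcal R_{n,n}\lesssim n^{-\min\{s,1\}}\log n$ (see the proof of Theorem 6).

## 7 Conclusion and Future Work

Linear operators can approximate every labeling rule and still lose a power of $n$ when applied to a sample. For rough translation families, a very small degree repairs this. For smooth ones, the degree must be a power of $n$.

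Three matters remain open. For $\mu\le1$ and $\alpha_r>1$, our bounds do not match. We have not determined how many source domains are needed to reach the limits in Theorem 8. Finally, the lower bounds use (C1), so they do not cover densities with moving supports, such as those in the numerical example of HPZ.

## 8 Proofs

We use Bernstein's inequality (Boas, 1954, Chapter 11): an entire function of exponential type $b$ that is bounded by $1$ on $\mathbb R$ has derivative bounded by $b$ on $\mathbb R$. It extends to Hilbert space valued functions by taking inner products. A trigonometric polynomial of bandwidth $K$ has type at most $2\pi K$ in each variable.

### Proof of Lemma 1

The spectral theorem and the min–max principle give
$$\nu_{r,n}\le2\|J\|_{\mathrm{HS}}^2,\qquad \nu_{r,n}\le\operatorname{rank}J'\ \text{ whenever }\|J-J'\|^2\le\tfrac12.\tag{7}$$

**Step 1: From statistics to polynomials.** Let $H=\{v\in L^2(\mathcal X):\int v=0\}$, and let $Q$ be the orthogonal projection onto $H$. Put
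$$v_\theta=p_\theta-1,\qquad v^K_\theta=Qp_\theta^K,\qquad t=cn.$$
Then $\|v_\theta-v_\theta^K\|\le\delta_K$.

Let $\mathcal P_j$ consist of the polynomials $\Psi(v)=\sum_{l\le j}\langle a_l,v^{\otimes l}\rangle$ on $H$, with symmetric $a_l$ in the Hilbert tensor power $H^{\otimes l}$. Regard the derivative $D^l\Psi(v)$ as an element of $H^{\otimes l}$, and define
$$\|\Psi\|_t^2=\sum_{l\ge0}\frac1{l!\,t^l}\int\|D^l\Psi(v_\theta)\|^2\,d\theta .$$
Taylor's formula expresses the derivatives at $0$ and at $v_\theta$ in terms of each other, with bounds uniform in $\theta$. So this norm is equivalent to $(\sum_l\|a_l\|^2)^{1/2}$. Thus $\mathcal P_j$ is a separable Hilbert space, and evaluations at points of a bounded set are uniformly bounded functionals. The map
$$J_j:\mathcal P_j\to L^2(\mathbb T^d),\qquad (J_j\Psi)(\theta)=\Psi(v_\theta),$$
is a contraction.

Let $U$ be a U-statistic with symmetric kernel $h\in L^2(\mathcal X^r)$, and set $\Psi_U(v)=\langle h,(1+v)^{\otimes r}\rangle$. Then $JU=J_r\Psi_U$. Let $h_l$ be $h$ integrated against $p_\theta$ in $r-l$ variables, so that
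$$D^l\Psi_U(v_\theta)=l!\binom rlQ^{\otimes l}h_l.$$
With $Q_\theta\phi=\phi-\int\phi\,p_\theta$, Hoeffding's variance formula (Lee, 1990, Section 1.6) reads
$$\operatorname{Var}(U\mid\theta)=\sum_{l=1}^r\binom rl^2\binom nl^{-1}\|Q_\theta^{\otimes l}h_l\|^2_{L^2(P_{\mathcal X}^l)} .$$
Since $QQ_\theta=Q$, assumption (C1) bounds the last squared norm from below by $c^{-l}\|Q^{\otimes l}h_l\|^2$. Using $\binom nl\le n^l/l!$, we obtain
$$\operatorname{Var}(U\mid\theta)\ge\sum_{l=1}^r\frac{\|D^l\Psi_U(v_\theta)\|^2}{l!\,t^l}.\tag{8}$$
Hence $\|\Psi_U\|_t^2\le\mathbb EU^2$. So $J$ is $J_r$ composed with a contraction, and (7) remains valid with $J_r$ in place of $J$.

**Step 2: A recursion in the degree.** Let $\Lambda_j(\theta)$ be the squared norm of the functional $\Psi\mapsto\Psi(v_\theta)$ on $\mathcal P_j$. Put
$$\Delta_j=\int\Lambda_j(\theta)\,d\theta=\|J_j\|^2_{\mathrm{HS}},\qquad\text{so that }\Delta_0=1.$$

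Let $1\le j\le r$, $\Psi\in\mathcal P_j$ and $w\in H$. The directional derivative $\partial_w\Psi$ lies in $\mathcal P_{j-1}$, and $\|D^l\partial_w\Psi\|\le\|w\|\,\|D^{l+1}\Psi\|$. Comparing the weights of the orders $l$ and $l+1$ gives
$$\|\partial_w\Psi\|_t^2\le rt\,\|w\|^2\,\|\Psi\|_t^2 .$$
Fix $\theta$ and take $w=v_\theta^K-v_\theta$. Since $\partial_w^l\Psi\in\mathcal P_{j-l}$, Taylor's formula yields
$$|\Psi(v^K_\theta)-\Psi(v_\theta)|\le\sum_{l=1}^j\frac{|\partial_w^l\Psi(v_\theta)|}{l!}\le\|\Psi\|_t\sum_{l=1}^j\frac{(rt\delta_K^2)^{l/2}}{l!}\Lambda_{j-l}(\theta)^{1/2}.\tag{9}$$

Put $(J'\Psi)(\theta)=\Psi(v_\theta^K)$. This is a trigonometric polynomial of bandwidth $rK$. If $\Pi$ is the projection onto such polynomials, then $(I-\Pi)J'=0$. Hence
$$\Delta_j=\|\Pi J_j\|^2_{\mathrm{HS}}+\|(I-\Pi)(J_j-J')\|_{\mathrm{HS}}^2 .$$
The first term is at most $\operatorname{rank}\Pi$. We bound the second by (9) and Minkowski's inequality:
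$$\Delta_j\le(2rK+1)^d+\Big(\sum_{l=1}^j\frac{(rt\delta_K^2)^{l/2}}{l!}\Delta_{j-l}^{1/2}\Big)^2.\tag{10}$$

**Step 3: Cases (a) and (d).** Let $b=C_0r^{2\mu+1}n$ with a large constant $C_0$, and put
$$B_j=b^{q+\dots+q^j}=b^{d(1-q^j)/(2\mu)}.$$
We show by induction that $\Delta_j\le B_j$ for $j\le r$. This holds for $j=0$.

For $j\ge1$, set $M=(B_j/2)^{1/d}\ge1$ and $K=\lfloor(M-1)/(2r)\rfloor$. Then $2rK+1\le M\le3r(K+1)$. For large $C_0$, it follows that
$$rt\delta_K^2\le cL^2\,9^\mu\,2^{2\mu/d}\,r^{2\mu+1}n\;b^{-(1-q^j)}\le\tfrac14b^{q^j}.$$
Also $B_{j-l}\le B_jb^{-lq^j}$. So (10) gives
$$\Delta_j\le B_j/2+(e^{1/2}-1)^2B_j\le B_j.$$
Together with (7), this proves (a).

In case (d), choose $K\le C\log n$ with $rt\delta_K^2\le1/4$. The same induction gives $\Delta_j\le2(2rK+1)^d$.

**Step 4: Case (b).** Let $\theta\mapsto w_\theta\in H$ be measurable with $\|w_\theta\|\le\rho$. Taylor's formula and the Cauchy–Schwarz inequality give
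$$\int\Psi(v_\theta+w_\theta)^2d\theta\le e^{t\rho^2}\|\Psi\|_t^2,\qquad\int\big(\Psi(v_\theta+w_\theta)-\Psi(v_\theta)\big)^2d\theta\le(e^{t\rho^2}-1)\|\Psi\|_t^2.\tag{11}$$

For $K\ge1$, the difference $v^{2K}-v^K$ is bounded by $2LK^{-\mu}$. By Bernstein's inequality, its partial derivatives are bounded by $CK^{1-\mu}$. Summing over dyadic scales shows, for $\mu\ne1$, that
$$\|v_\theta-v_{\theta'}\|\le C|\theta-\theta'|^{\min\{\mu,1\}}.$$
For $\mu>1$, it also shows that $v$ is continuously differentiable, and that $z=v-v^K$ satisfies
$$\|z_\theta\|\le LK^{-\mu},\qquad\|\partial_iz_\theta\|\le CK^{1-\mu}.\tag{12}$$

Split $\mathbb T^d$ into $M^d$ equal cubes, and let $[\theta]$ be the center of the cube containing $\theta$. The operator $(J'\Psi)(\theta)=\Psi(v_{[\theta]})$ has rank at most $M^d$. By (11),
$$\|J_r-J'\|^2\le\exp\big(CnM^{-2\min\{\mu,1\}}\big)-1.$$
This is at most $1/2$ once $M$ is a large multiple of $n^{1/(2\min\{\mu,1\})}$. Now (7) proves (b).

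**Step 5: Case (c).** Let $K=\lceil(n/r)^{1/(2\mu)}\rceil$, $z=v-v^K$ and $\|\Psi\|_t\le1$. For a coordinate vector $\mathbf e$, define $F(\tau)\in L^2(\mathbb T^d)$ by
$$F(\tau)(\theta)=\Psi(v^K_{\theta+\tau\mathbf e}+z_\theta)=\Psi(v_{\theta+\tau\mathbf e}+z_\theta-z_{\theta+\tau\mathbf e}).$$
The first expression shows that $F$ is a trigonometric polynomial of bandwidth $rK$ in $\tau$. The second, with (11), (12) and $nK^{-2\mu}\le r$, gives
$$\|F(\tau)\|\le\exp\big(C_1r\min\{1,K^2\tau^2\}\big)\qquad(\tau\in\mathbb R).$$

We cancel this growth with a multiplier. Since $|\sin x/x|\le\exp(-\min\{1,x^2\}/6)$, the function
$$F(\tau)\Big(\frac{\sin K\tau}{K\tau}\Big)^{\lceil6C_1r\rceil}$$
is bounded by $1$ on $\mathbb R$. It has exponential type at most $CrK$, and its derivative at $0$ is $F'(0)$. Bernstein's inequality gives $\|F'(0)\|\le CrK$.

By the chain rule,
$$\partial_{\mathbf e}(J_r\Psi)(\theta)=F'(0)(\theta)+\langle D\Psi(v_\theta),\partial_{\mathbf e}z_\theta\rangle .$$
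The last term has $L^2$-norm at most $C\sqrt t\,K^{1-\mu}\le C\sqrt r\,K$. Therefore $\|\nabla J_r\Psi\|\le CrK$. Truncating the Fourier series of $J_r\Psi$ at a large multiple of $rK$ thus changes it by at most $1/2$ in norm. By (7), this proves (c). ∎

### Proof of Lemma 2

Let $S$ be the spectral subspace of $A$ for $(\frac12,1]$. It does not depend on the signs, and $\|(I-A)u\|\ge\frac12\operatorname{dist}(u,S)$. Take $D=(CM_{r,n})^d\ge\dim S$, with $C$ so large that $D\ge21\log n$. Put $\ell=\lceil4D\rceil$, $b_j=j^{-1/2-s/d}$ and $\xi=(\xi_j)_{j\le\ell}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^\ell$ onto $\{(\langle\psi,\varphi_j\rangle/b_j)_{j\le\ell}:\psi\in S\}$. Its rank is at most $D$, and
$$\operatorname{dist}(u,S)^2\ge b_\ell^2\big(\ell-\|\Pi\xi\|_2^2\big).$$
For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\Pi\xi\|_2^2/4}=\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|_2^2/4}\le2^{D/2}.$$
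So the event $\|\Pi\xi\|_2^2>\ell/2$ has probability at most $e^{-\ell/8}2^{D/2}\le e^{-D/7}\le n^{-3}$. Outside it, $\operatorname{dist}(u,S)^2\ge\frac12(5D)^{-2s/d}$. These probabilities are summable over all pairs $r\le n$, and the Borel–Cantelli lemma finishes the proof. ∎

### Proof of Lemma 3

Each factor of our estimator localizes $\theta$ on a finer scale. The choice of scales resembles the grids used for batched bandits (Perchet et al., 2016).

Take $W_0=1$. For $a\neq0$, put
$$\sigma=(2|a|)^{2\mu/(1-q^r)},\qquad K_j=\sigma^{(1-q^j)/(2\mu)},\qquad I_j=\{b\in\mathbb Z^d:|b|<K_j\}.$$
Then $I_0=\{0\}$, $a\in I_r$, $\#I_j\ge K_j^d$ and $K_j^{d+2\mu}=\sigma K_{j-1}^d$.

Take $r$ disjoint blocks of $n'=\lfloor n/r\rfloor$ points, and let $Z^{(j)}_b$ be $Z_b$ computed on block $j$. Define $W_0^{(0)}=1$ and
$$W^{(j)}_\omega=\frac1{\#I_{j-1}}\sum_{b\in I_{j-1}}Z^{(j)}_{\omega-b}W_b^{(j-1)}\qquad(\omega\in I_j).$$
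By induction, $W_\omega^{(j)}$ is an $\omega$-estimator of degree at most $j$.

Let $\theta=0$ and condition on the first $j-1$ blocks. The conditional mean of $W^{(j)}_\omega$ is the average of the $W_b^{(j-1)}$. By (C1) and Parseval's identity, its conditional variance is at most
$$\frac c{n'}\int\Big|\frac1{\#I_{j-1}}\sum_b\frac{W_b^{(j-1)}}{\gamma_{\omega-b}}e_{\omega-b}(x)\Big|^2dx\le\frac{cL^2(3K_j)^{d+2\mu}}{n'(\#I_{j-1})^2}\sum_b|W_b^{(j-1)}|^2 .$$
Thus $\max_\omega\mathbb E_0|W^{(j)}_\omega|^2$ grows by a factor of at most $1+C\sigma/n'$ at each step. Since $n'\ge n/(2r)$ and $\sigma\le2^{d+2\mu}|a|^{2\mu/(1-q^r)}$, the statistic $W_a=W_a^{(r)}$ satisfies the stated bound. ∎

### Proof of Lemma 4

We first localize $\theta$ by Lemma 3. We then use a local Taylor polynomial in the first harmonic, which can be estimated accurately.

By conjugation and symmetry, we may take $a$ to be a positive integer on the first axis. All frequencies below lie on that axis. Write $e(\tau)=e^{2\pi i\tau}$ and $\|\cdot\|_0=(\mathbb E_0|\cdot|^2)^{1/2}$. Integrals are over $\tau\in[-\frac12,\frac12]$.

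Constants may depend on $\epsilon$, and $n$ is large. Fix integers $\ell\ge1/\epsilon$ and $M\ge1+4(\ell+1)/\epsilon$. All copies of statistics below use disjoint blocks. The number of blocks is bounded, so each can have size of order $n$.

**Step 1: Localization.** Put $B=\lceil n^{1/(2\mu)-\epsilon/2}\rceil$, and choose $r_0$ with $(1-\mu\epsilon)/(1-q^{r_0})\le1-\epsilon/2$. Lemma 3 with degree $r_0$ gives
$$\|W_b-1\|_0\le\zeta:=Cn^{-\epsilon/4}\qquad(|b|<B).$$
Define
$$\Phi(\tau)=\sum_{|b|<B}\frac{B-|b|}{B^2}\,W_b\,e(-b\tau),\qquad\phi(\tau)=\Big(\frac{\sin\pi B\tau}{B\sin\pi\tau}\Big)^2 .$$
Then $\|\Phi(\tau)-\phi(\tau)\|_0\le\zeta$. The Fejér kernel satisfies $\phi\le\min\{1,(2B\tau)^{-2}\}$ and $\int\phi^M\ge1/(CB)$. By the choice of $M$,
$$\int(\phi+\zeta)^{M-1}(1+B|\tau|)^\ell\,d\tau\le C/B+C\zeta^{M-1}B^\ell\le C/B.\tag{13}$$

Let $\Gamma$ be the product of $M$ independent copies of $\Phi$, divided by $\int\phi^M$. By independence, for each $\tau$,
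$$\|\Gamma\|_0\le CB(\phi+\zeta)^M,\qquad\Big\|\Gamma-\frac{\phi^M}{\int\phi^M}\Big\|_0\le CB\,\zeta\,(\phi+\zeta)^{M-1}.\tag{14}$$

**Step 2: Local expansion.** Take further independent copies $Z^{(1)},\dots,Z^{(\ell)}$ of $Z_1$, and put
$$Q(\tau)=e(a\tau)\sum_{j<\ell}\binom aj\prod_{i=1}^j\big(Z^{(i)}e(-\tau)-1\big).$$
If each $Z^{(i)}$ is replaced by $1$, the sum is the Taylor polynomial of $z^a$ at $1$, evaluated at $e(-\tau)$. The integral remainder along the chord is at most $(2\pi a|\tau|)^\ell$.

Since $\|Z^{(i)}-1\|_0\le Cn^{-1/2}$ and $a\le\sqrt n$, the replacement changes $Q(\tau)$ by at most $Can^{-1/2}(1+a|\tau|)^\ell$ in $\|\cdot\|_0$. Using $(a/B)^\ell\le n^{-1/2}$, we get
$$\|Q(\tau)-1\|_0\le Can^{-1/2}(1+B|\tau|)^\ell .\tag{15}$$
Set $V^0=\int\Gamma$ and $V^1=\int\Gamma Q$. From (13)–(15),
$$\|V^0-1\|_0\le C\zeta,\qquad\|V^1-V^0\|_0\le Can^{-1/2}.$$

Translating the sample by $\theta$ turns $\Gamma(\tau)$ into $\Gamma(\tau-\theta_1)$, and $Q(\tau)$ into $e(a\theta_1)Q(\tau-\theta_1)$. By periodicity, $V^0$ is unchanged and $V^1$ is multiplied by $e(a\theta_1)$.

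**Step 3: Normalization.** We imitate the quotient $V^1/V^0$ by a geometric series. Take independent copies $(V_i^0,V_i^1)_{i\le M}$, and put
$$V=\sum_{i=1}^MV_i^1\prod_{j<i}(1-V_j^0).$$
Telescoping gives
$$V-1=\sum_{i=1}^M(V_i^1-V_i^0)\prod_{j<i}(1-V_j^0)-\prod_{j=1}^M(1-V_j^0).$$
Hence $\|V-1\|_0\le Can^{-1/2}+(C\zeta)^M\le Can^{-1/2}$, which tends to zero uniformly in $a$. So $V_a=V/\mathbb E_0V$ is an $a$-estimator with the stated second moment. Its degree is at most $M(Mr_0+\ell)$. Choose $R_\epsilon$ above this degree and above the required sample size. ∎

### Proof of Theorem 5

Let $T$ have degree at most $r$, and let $U$ be the symmetrization of $\langle T,f_*\rangle$. By (C1),
$$\mathcal R^n(T)\ge c^{-1}\rho^2,\qquad\text{where }\rho^2=\mathbb E(U-u(\theta))^2.$$
The first claim follows from (2) and Lemma 2.

Now let $\mu>1$. We have $\rho^2=\|JU-u\|^2+\mathbb E\operatorname{Var}(U\mid\theta)$. The derivatives of $\theta\mapsto v_\theta$ are bounded, so (8) gives $\|\nabla JU\|\le C\sqrt n\,\rho$. By Poincaré's inequality,
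$$\Big\|u-\int u\Big\|\le\rho+C\sqrt n\,\rho.$$
The left side is a positive constant depending only on $s/d$. Hence $\rho^2\ge1/(Cn)$. ∎

### Proof of Theorem 6

Given $\omega$-estimators $W_\omega$ for $|\omega|\le K$, with $W_0=1$, let
$$T=\operatorname{Re}\sum_{|\omega|\le K}\hat f_\omega W_\omega.$$
The sample is the translate by $\theta$ of a sample from $p_0$ that is independent of $\theta$. So (C1) and Parseval's identity in $\theta$ give
$$\mathcal R^n(T)\le c\sum_{|\omega|\le K}\|\hat f_\omega\|^2\big(\mathbb E_0|W_\omega|^2-1\big)+c\sum_{|\omega|>K}\|\hat f_\omega\|^2.\tag{16}$$

Let $0<y_0\le1$, $\kappa>0$ and $\alpha=2s/\kappa$. Writing $\min\{1,z\}=\int_0^1\mathbf 1\{z>y\}\,dy$ and using (D2), we obtain
$$\begin{aligned}\sum_\omega\|\hat f_\omega\|^2\min\{1,y_0|\omega|^\kappa\}&\le L^2\int_0^1\min\{1,(y_0/y)^\alpha\}\,dy\\&\le L^2y_0^{\min\{\alpha,1\}}\big(1+\min\{|1-\alpha|^{-1},\log(1/y_0)\}\big).\end{aligned}\tag{17}$$

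**Proof of (5).** If $r^2>n$, take $T=\hat f_0$. Otherwise use Lemma 3, with $y_0=r^2/n$, $\kappa=2\mu/(1-q^r)$ and $K=y_0^{-1/\kappa}$. Then (16) is at most $C$ times the left side of (17), and $\alpha=\alpha_r$.

**Proof of (6).** Let $r'=\lfloor r/(dR_\epsilon)\rfloor$ and $n'=\lfloor n/(dr')\rfloor\ge R_\epsilon$. Put
$$K=\min\big\{\sqrt n,\ r'\lfloor(n')^{1/(2\mu)-\epsilon}\rfloor\big\}\ge C_\epsilon^{-1}\min\big\{\sqrt n,\ n^{-\epsilon}r(n/r)^{1/(2\mu)}\big\}.$$
For $0<|\omega|\le K$, set $j=\min\{r',|\omega|\}$. Write $\omega$ as a sum of $dj$ integer vectors on coordinate axes, each of length at most $\lceil|\omega|/j\rceil\le2|\omega|/j$.

Lemma 4 applies to each summand on its own block of $\lfloor n/(dj)\rfloor\ge n'$ points. The product $W_\omega$ of the resulting statistics is an $\omega$-estimator of degree at most $r$. By independence,
$$\mathbb E_0|W_\omega|^2\le\big(1+C_\epsilon|\omega|^2/(jn)\big)^{dj}\le\exp(C_\epsilon|\omega|^2/n).$$
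Apply (17) with $y_0=1/n$ and $\kappa=2$ to the first sum in (16), and (D2) to the second. This gives (6). ∎

For the wrapped Gaussian of Section 6, take $K=\sqrt n$, and let $W_\omega$ be the product of $|\omega|$ copies of $Z_{\pm1}$ on disjoint blocks. Again $\mathbb E_0|W_\omega|^2\le\exp(C|\omega|^2/n)$, so (16) and (17) give the bound stated there.

### Proof of Corollary 7

Part 1 follows from (4) and (5).

For part 2, Theorem 5 in case (b) gives $\mathcal R_{n,n}\ge C^{-1}n^{-s/\mu}$. For $r=\lceil r_*\rceil$ we have $q^r\le1/\log n$, so (5) gives $\mathcal R_{r,n}\le Cr^2n^{-s/\mu}$. The first claim follows because $\mathcal R_{r,n}$ is non-increasing in $r$.

If $r\le(1-\epsilon)r_*$, then $q^r\ge(\log n)^{\epsilon-1}$. Combining (4) with $\mathcal R_{n,n}\le\mathcal R_{\lceil r_*\rceil,n}$ bounds the ratio from below by
$$C^{-1}r_*^{-C}\exp\Big(\frac s\mu(\log n)^\epsilon\Big).$$

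For part 3, fix a small $\epsilon>0$. If $r\le n^\epsilon$, use (4), (5), the lower bound $1/(Cn)$, and $\alpha_r<s$. If $r>n^\epsilon$, then $n^{q^r}\to1$, and $r\ge dR_\epsilon$ for large $n$. In that range, use (6), the lower bound $1/(Cn)$, and Theorem 5 in cases (b) and (c). In both ranges, $\mathcal R_{r,n}$ agrees with the bracket in (1) up to a factor $n^{C\epsilon}$ for large $n$. Since $\epsilon$ is arbitrary, (1) follows. ∎

### Proof of Theorem 8

Write $\|T\|_*^2=\mathbb E\|T\|^2$, where the expectation includes the source data. Let $\Pi$ be the orthogonal projection onto $\mathcal V_r\otimes L^2(\mathcal X)$, and let $F=f_{\mathbf z}$ be the output of the first step on a fresh domain.

We can write $T_\beta=B\phi(\mathbf x)$ with features $\phi(\mathbf x)\in\mathcal H_k^{\otimes r}$ bounded by some $\rho$. Here $B$ is a Hilbert–Schmidt operator, and the penalty is $\lambda\|B\|^2_{\mathrm{HS}}$. By (C2), $\mathcal H_k$ is dense in $L^2(\mathcal X)$, and the integral operator of $k$ has dense range. Taking tensor products and using (C1), we see that the $T_\beta$ are dense in $\mathcal V_r\otimes L^2(\mathcal X)$.

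We now use the leave-one-out argument of Zhang (2003). Add the fresh domain to the source data, and let $\tilde B$ minimize
$$\sum_{i=1}^{N+1}\|F_i-B\phi_i\|^2+N\lambda\|B\|_{\mathrm{HS}}^2.$$
By the Sherman–Morrison formula, $\|F-\hat T\|\le(1+\rho^2/(N\lambda))\|F-\tilde B\phi\|$. Exchangeability of the $N+1$ domains then gives
$$\|F-\hat T\|_*^2\le\Big(1+\frac{\rho^2}{N\lambda}\Big)^2\inf_B\big(\|F-B\phi\|_*^2+\lambda\|B\|^2_{\mathrm{HS}}\big).$$
The right side tends to $\|F-\Pi F\|_*^2$. By Pythagoras' theorem, $\|\hat T-\Pi F\|_*\to0$.

Given $\theta$, the sample $\mathbf x$ is independent of $P$. Hence $\Pi f_P=\Pi f_\theta=:T^*$, and
$$\limsup_N\|\hat T-T^*\|_*^2=\|\Pi(F-f_P)\|_*^2\le\eta_n.\tag{18}$$

By (C1) and symmetrization, $\|T^*-f_\theta\|_*^2\le c\,\mathcal R_{r,n}$. Together with (18) and (C1), this gives the upper bound on $\mathcal R^n(\hat T)$. Since $\hat g(P_{\mathcal X})$ is the mean of $\hat T(\mathbf x)$ given $\theta$ and the source data, Jensen's inequality gives $\mathcal R^\infty(\hat g)\le\mathcal R^n(\hat T)$.

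Finally, if $f_\theta=u(\theta)f_*$, then $\mathbb E[T^*\mid\theta]=(Au)(\theta)f_*$. By Jensen's inequality again,
$$\|(I-A)u\|^2\le2\|\hat g-f_\theta\|_*^2+2\|\hat T-T^*\|_*^2\le2c\,\mathbb E\,\mathcal R^\infty(\hat g)+2\|\hat T-T^*\|_*^2 .$$
The lower bound follows from (18). ∎
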